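\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\dist}{dist}

\title{Sample Average Approximation under a Value-at-Risk constraint:\\
limit theorems without regularity assumptions and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Sample Average Approximation (SAA) of portfolio problems with a Value-at-Risk constraint. For every return distribution with finite variance, and almost every choice of margins and confidence level, the solution is unique, the optimal value satisfies a central limit theorem, and the error on the portfolio is $o_P(N^{-1/4})$. The exponent $1/4$ cannot be improved by any estimator, even with two business lines. For bounded joint densities with a mild decay, the optimal exponent is $1/3$, and SAA attains it up to logarithms. No smoothness, convexity or growth condition is assumed.
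\end{abstract}

\section{Introduction}

Solvency II ties the capital of a (re)insurer to the Value-at-Risk (VaR) of its annual loss at level $99.5\%$. A company which chooses its exposures from simulated scenarios needs to know how close it gets to the best portfolio, and whether its choice really meets the requirement. The VaR constraint is not convex, so it is usually replaced by a Conditional Value-at-Risk (CVaR) constraint \cite{RU}. For that substitute, Lelong, Maume-Deschamps and Thevenot \cite{LMT} study consistency, uniqueness and asymptotic normality of the value, and their simulations suggest that the portfolio converges at the rate $N^{-1/2}$. This paper answers these questions for the VaR constraint itself.

Let $X\in\R^d$, with law $P$ and $\E|X|^2<\infty$, be the vector of results of $d$ business lines. A portfolio is a point $\g$ of a box $\Gamma=\prod_i[\g_i^{low},\g_i^{up}]\subset\R_+^d$ with non-empty interior. Given a capital $K>0$ and a level $\alpha$, the problem is
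\begin{equation}\label{eq:P}
\max_{\g\in\Gamma}\ \E(\g^TX)+c^T\g\qquad\text{s.t.}\qquad \VaR_\alpha(-\g^TX)\le K,
\end{equation}
where $\VaR_\alpha(Y)=\min\{y:\PP(Y\le y)\ge\alpha\}$. The vector $c$ contains the margins which are not counted in the capital requirement. For instance, if capital covers unexpected losses, $X$ is centred and $c$ is the vector of expected profits.

Insurance losses have atoms, caps and mutually exclusive events, and the curvature of the constraint can hardly be checked. We therefore allow any law, and prove statements for almost all, or most, values of $(c,\alpha)$. There are three conclusions.
\begin{enumerate}
\item For every law and almost every $(c,\alpha)$, the SAA value is asymptotically normal. When the constraint has a positive shadow price, so is the true ruin probability of the SAA portfolio, with a variance depending only on $\alpha$.
\item The portfolio converges at the rate $N^{-1/4}$, and this is the minimax rate as soon as $d\ge2$.
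\item If $X$ has a density bounded by a multiple of the Cauchy density, the portfolio converges at the rate $N^{-1/3}\log N$, and this is the minimax rate up to logarithms.
\end{enumerate}

The first exponent arises because a sample locates the level $\alpha$ only within $N^{-1/2}$, while a change $\delta$ of the level can move the solution by $\sqrt\delta$, simultaneously for a whole open set of parameters. The second comes from a smoothing property of integration over half-spaces, which reduces the typical displacement to about $\delta^{2/3}$. The difficulty there is that smoothing holds only in a mean square sense, and optimal portfolios may concentrate exactly where it fails.

For sampled chance constraints, feasibility and value bounds are given in \cite{LA,CG}, and consistency under a regularity condition in \cite{PAS}. The closest rate result is due to Henrion and R\"omisch \cite{HR}. For random right-hand sides, under concavity assumptions on the law and a quadratic growth condition, they prove H\"older stability of order $1/2$, which gives an upper bound $N^{-1/4}$. Rates for discontinuous objectives under a growth condition are obtained in \cite{NWG}. In smooth models, cube root rates for related estimators are classical \cite{KP}, as are normal limits for the corresponding values \cite{Gr,EM}, and further smoothness allows faster estimators \cite{Ho}. The use of generic parameters in place of non-degeneracy assumptions goes back to \cite{SR}. To our knowledge, the three conclusions above are new.

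Section~\ref{s:setting} sets up the problem. Section~\ref{s:main} contains the limit theorem (Theorem~\ref{th:clt}), the rates (Theorem~\ref{th:upper}) and the statements of their optimality (Theorems~\ref{th:lower} and~\ref{th:single}). The latter are proved in Section~\ref{s:examples} through two examples. Two analytic results are proved in the Appendix.

\section{Optimization with VaR constraint}\label{s:setting}

\subsection{An equivalent setting}

Put $b=1-\alpha$, $m=c+\E X$, $H_\g=\{z:-\g^Tz>K\}$ and $p(\g)=P(H_\g)$. Then \eqref{eq:P} reads
\begin{equation}\label{eq:Peq}
v(c,b):=\max\{m^T\g:\ \g\in\Gamma,\ p(\g)\le b\}.
\end{equation}
The ruin probability $p$ is lower semicontinuous, so the maximum is attained for $b\ge b_0:=\min_\Gamma p$. The function $v$ is convex and Lipschitz in $c$, and non-decreasing in $b$. Every solution is a subgradient of $v(\cdot,b)$ at $c$. Hence, for each $b$, the solution $\g^*$ is unique for almost every $c$.

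The next expansion is a form of Krylov's parabolic version of Alexandrov's theorem \cite[Appendix 2]{Kr}. Since $v$ may be discontinuous, a proof is given in the Appendix.

\begin{prp}\label{pr:exp}
For almost every $(c,b)\in\R^d\times(b_0,1)$, the solution $\g^*$ is unique, $\lambda=\partial_bv(c,b)\ge0$ exists, and for some symmetric matrix $A$,
\begin{equation}\label{eq:exp}
v(c+w,b+s)=v(c,b)+w^T\g^*+\lambda s+\tfrac12w^TAw+o(|w|^2+|s|).
\end{equation}
Moreover, there is $\kappa>0$ such that, as $(\g,s)\to(\g^*,0)$ with $\g\in\Gamma$ and $p(\g)\le b+s$,
\begin{equation}\label{eq:growth}
m^T\g\le v(c,b)+\lambda s-\kappa|\g-\g^*|^2+o(|s|).
\end{equation}
\end{prp}

\subsection{Sample Average Approximation}

Let $P_N$ and $\bar X_N$ be the empirical law and the mean of $N$ independent copies of $X$. With $p_N(\g)=P_N(H_\g)$ and $m_N=c+\bar X_N$, the SAA problem is
\begin{equation}\label{eq:SAA}
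v_N(c,b):=\max\{m_N^T\g:\ \g\in\Gamma,\ p_N(\g)\le b\}.
\end{equation}
We denote by $\g_N$ any measurable solution, or an arbitrary point of $\Gamma$ if \eqref{eq:SAA} is infeasible.

For statements which are uniform in the law, we fix a window $W=\mathcal C\times[b_-,b_+]$, where $\mathcal C\subset\R^d$ is a compact box with non-empty interior and $0<b_-<b_+<1$. It may be arbitrarily small. We write $\PP_W$ and $\E_W$ when $(c,b)$ is uniform on $W$ and independent of the sample. For a constant $B$, consider the following properties.
\begin{itemize}
\item[(P1)] $\E|X|^2\le B$ and $b_0\le b_-/2$.
\item[(P2)] $X$ has a density $f$ with $f(z)\le B(1+|z|^2)^{-(d+1)/2}$.
\end{itemize}
The condition on $b_0$ is automatic if $\g^{low}=0$. Let $\mathcal P_B$ be the class of laws satisfying (P1), and $\mathcal D_B$ the class of those satisfying (P1) and (P2). Property (P2) covers non-degenerate Gaussian and Student laws, and all bounded measurable densities with bounded support.

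\section{Main results}\label{s:main}

\subsection{Convergence and asymptotic normality}

We use the following facts on Vapnik--Chervonenkis classes. See \cite[Chapters 2.6 and 2.14]{VW} for (i) and (ii), and \cite[Theorem 5.1]{BBL} for (iii).

\begin{thm}\label{th:VC}
Let $\mathcal A$ consist of the half-spaces of $\R^d$ and their pairwise differences.
\begin{itemize}
\item[(i)] $\sup_{\mathcal A}|P_N-P|$ tends to $0$ a.s., and its expectation is at most $C_dN^{-1/2}$.
\item[(ii)] If $A_N\in\mathcal A$ are random and $P(A_N)\to0$ in probability, then $(P_N-P)(A_N)=o_P(N^{-1/2})$.
\item[(iii)] For $N\ge2$, with probability at least $1-1/N$, every $A\in\mathcal A$ satisfies
\[|(P_N-P)(A)|\le C_d\Big(\sqrt{P(A)\log N/N}+\log N/N\Big).\]
\end{itemize}
\end{thm}

\begin{thm}\label{th:clt}
Let $P$ be any law with a finite second moment. For almost every $(c,b)\in\R^d\times(b_0,1)$, Problem \eqref{eq:P} has a unique solution $\g^*$ and the following holds. Solve \eqref{eq:SAA} at a deterministic level $b_N$ with $\sqrt N(b_N-b)\to\mu\in\R$, and write $v_N=v_N(c,b_N)$, $v=v(c,b)$, $\lambda=\partial_bv(c,b)$. Then $\g_N\to\g^*$ and $v_N\to v$ a.s., and
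\begin{gather*}
\sqrt N(v_N-v)\xrightarrow{\mathcal D}\mathcal N\Big(\lambda\mu,\ \mathrm{Var}\big(\g^{*T}X-\lambda\mathbf 1_{\{-\g^{*T}X>K\}}\big)\Big),\\
|\g_N-\g^*|=o_P(N^{-1/4}).
\end{gather*}
If $\lambda>0$, then also $\sqrt N\,(p(\g_N)-b)\xrightarrow{\mathcal D}\mathcal N(\mu,b(1-b))$.
\end{thm}

\begin{proof}
Take $(c,b)$ as in Proposition~\ref{pr:exp} and put $t=N^{-1/2}$. By compactness, lower semicontinuity and uniqueness, any sequence in $\Gamma$ satisfies
\begin{equation}\label{eq:cons}
\limsup p(\g^n)\le b\ \text{ and }\ \liminf m^T\g^n\ge v\quad\Longrightarrow\quad\g^n\to\g^*.
\end{equation}
For small $\eps>0$, a solution of \eqref{eq:Peq} at level $b-\eps$ is a.s.\ eventually feasible for the sample. As $v(c,\cdot)$ is continuous at $b$, Theorem~\ref{th:VC}(i) and \eqref{eq:cons} give the a.s.\ convergence. For any random $\tilde\g_N\to\g^*$ in probability, we have
\begin{equation}\label{eq:obj}
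m_N^T\tilde\g_N=m^T\tilde\g_N+\g^{*T}(\bar X_N-\E X)+o_P(t).
\end{equation}

\emph{Case 1: $p(\g^*)<b$.} The function $v(c,\cdot)$ is constant on $[p(\g^*),b]$, so $\lambda=0$. The point $\g^*$ is eventually feasible for the sample, so $m^T\g_N\ge v+o_P(t)$ by \eqref{eq:obj}. Since $p(\g_N)\le b+O_P(t)$, inequality \eqref{eq:growth} gives $m^T\g_N\le v-\kappa|\g_N-\g^*|^2+o_P(t)$. Both claims follow from these two bounds and \eqref{eq:obj}.

\emph{Case 2: $p(\g^*)=b$.} Put $S_N=b_N-p_N(\g^*)=O_P(t)$. Suppose that $\tilde\g_N\to\g^*$ in probability and $p(\tilde\g_N)\le b+o_P(1)$. The inequality defining $H_\g$ is strict, so $P(H_{\g^*}\setminus H_{\tilde\g_N})\to0$ in probability, by dominated convergence. Therefore
\[P(H_{\tilde\g_N}\setminus H_{\g^*})=p(\tilde\g_N)-b+P(H_{\g^*}\setminus H_{\tilde\g_N})\]
also tends to $0$, even if $P$ charges the boundary of $H_{\g^*}$. Theorem~\ref{th:VC}(ii) yields
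\begin{equation}\label{eq:shift}
p_N(\tilde\g_N)-b_N=p(\tilde\g_N)-b-S_N+o_P(t).
\end{equation}
Take first $\tilde\g_N=\g_N$. Then $p(\g_N)\le b+S_N+o_P(t)$, and \eqref{eq:growth} gives
\[m^T\g_N\le v+\lambda S_N-\kappa|\g_N-\g^*|^2+o_P(t).\]
Next, take for $\tilde\g_N$ a solution of \eqref{eq:Peq} at level $b+S_N-\eps t$. It converges to $\g^*$ by \eqref{eq:cons}, and by \eqref{eq:shift} it is feasible for the sample with probability tending to $1$. By \eqref{eq:obj} and \eqref{eq:exp}, $m^T\g_N\ge v+\lambda(S_N-\eps t)+o_P(t)$. As $\eps>0$ is arbitrary,
\[m^T\g_N=v+\lambda S_N+o_P(t),\qquad|\g_N-\g^*|^2=o_P(t).\]
The limit law of $v_N$ follows from \eqref{eq:obj} and the central limit theorem. Finally, $p(\g_N)\le b+S_N-\eps t$ would imply $m^T\g_N\le v+\lambda S_N-\lambda\eps t+o_P(t)$. If $\lambda>0$, this has vanishing probability. Hence $p(\g_N)=b+S_N+o_P(t)$.
\end{proof}

\begin{remark}
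When $\lambda>0$, the plain SAA portfolio breaches the capital requirement with probability tending to $1/2$. If $b_N=b-z\sqrt{b(1-b)/N}$, it meets the requirement with probability tending to $\PP(\mathcal N(0,1)\le z)$. This correction depends neither on the law nor on $d$.
\end{remark}

\begin{remark}
Exceptional levels do exist. Let $\Gamma=[0,1]$, $K=1$, $m>0$, and let the loss be $2$ with probability $b$ and $0$ otherwise. Then $\g^*=1$, but $\g_N=1/2$ with probability tending to $1/2$. The theorem thus says nothing about one prescribed pair $(c,\alpha)$. It applies with probability one after an arbitrarily small absolutely continuous perturbation of that pair.
\end{remark}

\begin{remark}
The same proof covers general chance constrained programs. The set $\Gamma$ may be any compact set, and $H_\g=\{z:G(\g,z)>K\}$ any Donsker class with $G$ lower semicontinuous in $\g$. The return $\g^TX$ may be replaced, in the objective and in the variance, by a square integrable function which is Lipschitz in $\g$ with a square integrable constant. This includes integer decisions and joint linear chance constraints.
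\end{remark}

\subsection{Convergence rates}

\begin{thm}\label{th:upper}
For all $N\ge2$, the solution of \eqref{eq:SAA} satisfies
\begin{equation}\label{eq:up4}
\sup_{P\in\mathcal P_B}\E_W|\g_N-\g^*|\le CN^{-1/4}.
\end{equation}
For every $\eta>0$, it also satisfies
\begin{equation}\label{eq:up3}
\sup_{P\in\mathcal D_B}\PP_W\big(|\g_N-\g^*|>C_\eta N^{-1/3}\log N\big)\le\eta.
\end{equation}
The constant $C$ depends only on $d,\Gamma,K,W,B$, and $C_\eta$ depends on these and on $\eta$.
\end{thm}

In this subsection, $C$ denotes constants of the first kind. We need three lemmas.

\begin{lemma}\label{le:L1}
Assume (P1). If a sample satisfies $\sup_\Gamma|p_N-p|\le\delta$ and $|\bar X_N-\E X|\le\delta$, then $\int_W|\g_N-\g^*|\,dc\,db\le C\sqrt\delta$.
\end{lemma}

\begin{proof}
We may assume $0<\delta\le b_-/2$. Then $v(c,b-\delta)-C\delta\le v_N(c,b)\le v(c,b+\delta)+C\delta$. By monotonicity, $\int_{b_-}^{b_+}|v_N-v|\,db\le C\delta$ for all $c$ within distance $1$ of $\mathcal C$. Solutions are subgradients, so for $0<h\le1$, omitting $b$,
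\[h|\g_{N,i}-\g_i^*|\le v(c+he_i)-2v(c)+v(c-he_i)+\sum_{k=-1}^1|v_N-v|(c+khe_i).\]
Since $v$ is Lipschitz, the integral in $c_i$ of the second difference telescopes to at most $Ch^2$. Integrate over $W$ and take $h=\sqrt\delta$.
\end{proof}

The second lemma says that few objectives have two distant near-optimal points, one of which lies in a given place. A point $z\in F$ is \emph{$\eps$-optimal in $F$ for $m$} if $m^Tz\ge\max_{\g\in F}m^T\g-\eps$.

\begin{lemma}\label{le:tie}
Let $F\subset\R^d$ be compact, $Q$ a cube of side $\tau$ and $\mathcal M$ a bounded box. The set of $m\in\mathcal M$ for which there are $\eps$-optimal points $z,z'$ with $z\in Q$ and $|z-z'|\ge\ell$ has measure at most $C_{d,\mathcal M}\,\eps(\tau+\ell)/\ell^2$.
\end{lemma}

\begin{proof}
Some $e\in\{\pm e_1,\dots,\pm e_d\}$ satisfies $e^T(z'-z)\ge\ell/\sqrt d$. Cut $Q$ into at most $C_d(1+\tau/\ell)$ slabs, orthogonal to $e$, of width at most $\ell/(2\sqrt d)$. Fix $e$ and the slab containing $z$. Suppose that $m$ and $m+se$, $s>0$, both occur, with pairs $(z,z')$ and $(w,w')$. Adding
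\[m^Tz'\ge m^Tw-\eps\quad\text{and}\quad(m+se)^Tw\ge(m+se)^Tz'-\eps\]
gives $s\,e^T(z'-w)\le2\eps$. Thus $s\le4\sqrt d\,\eps/\ell$, and Fubini's theorem concludes.
\end{proof}

The third lemma, proved in the Appendix, is the only place where the density is used. It limits the number of cubes on which $p$ is far from affine. For $\tau\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_\tau$ be the grid of cubes of side $\tau$, and let $3Q$ be the concentric triple of $Q$.

\begin{lemma}\label{le:smooth}
Under (P2), $P(H_\g\triangle H_{\g'})\le C|\g-\g'|$ on $\Gamma$. Moreover $p=\sum_\tau g_\tau$ on $\Gamma$, where the $g_\tau$ are smooth functions on $\R^d$ such that
\begin{equation}\label{eq:energy}
\sum_\tau\sum_{Q\in\mathcal Q_\tau}\frac{A_Q^2}{\tau}\le C,\qquad A_Q:=\sup_{3Q}\big(|g_\tau|+\tau|\nabla g_\tau|+\tau^2|\nabla^2g_\tau|\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
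Apply Lemma~\ref{le:L1} with $\delta=\sup_\Gamma|p_N-p|+|\bar X_N-\E X|$. Since $\E\delta\le CN^{-1/2}$, Jensen's inequality gives \eqref{eq:up4}.

For \eqref{eq:up3} we may assume that $N$ is large, since $\Gamma$ is bounded. Put $\delta=C\sqrt{\log N/N}$ and $\Lambda=\log N$. By Theorem~\ref{th:VC}(iii), Lemma~\ref{le:smooth} and Chebyshev's inequality, with probability tending to $1$ uniformly on $\mathcal D_B$, the hypotheses of Lemma~\ref{le:L1} hold and
\begin{equation}\label{eq:mod}
|(p_N-p)(\g)-(p_N-p)(\g')|\le\delta\sqrt{|\g-\g'|}+\delta^2\qquad(\g,\g'\in\Gamma).
\end{equation}
Fix such a sample. The rest of the proof is deterministic. Write $x=\g^*$ and $x'=\g_N$.

\emph{Step 1: regular parameters.} Let $M\ge1$. Call $(c,b)\in W$ regular if
\begin{itemize}
\item[(a)] $v(c,b+s)\le v(c,b)+Ms$ and $v_N(c,b+s)\le v_N(c,b)+Ms$ for all $s>0$;
\item[(b)] $|m_i|\ge2/M$ for all $i$, and $|b-p(z)|\ge1/M$ for every vertex $z$ of $\Gamma$;
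\item[(c)] $|x-x'|\le\delta^{1/4}$.
\end{itemize}
By the weak type maximal inequality for the Stieltjes measures of $v(c,\cdot)$ and $v_N(c,\cdot)$, (a) fails on a set of measure at most $C/M$. So does (b). By Lemma~\ref{le:L1}, (c) fails on a set of measure at most $C\delta^{1/4}$. Fix $M$ so that the irregular parameters form a fraction at most $\eta/3$ of $W$. From now on, $C$ may also depend on $M$.

Let $\ell\ge\delta^{2/3}$, and let $W_\ell$ be the set of regular parameters with $\ell\le|x-x'|<2\ell$. We shall prove that
\begin{equation}\label{eq:goal}
|W_\ell|\le C\Lambda\delta\,\ell^{-3/2}.
\end{equation}

\emph{Step 2: an exchange between the two solutions.} Let $(c,b)\in W_\ell$. The function $p$ is Lipschitz. If $p(x)<b$, then $x$ is the vertex maximizing $m^T\g$ on $\Gamma$. By (b), this vertex is feasible for the sample and is the only maximizer of $m_N^T\g$ on $\Gamma$, which contradicts $x\ne x'$. Hence $p(x)=b$.

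By (b), $x$ is then at distance at least $1/C$ from every vertex. So there is $i$ such that $x_i$, and by (c) also $x_i'$, is at distance at least $1/C$ from both $\g_i^{low}$ and $\g_i^{up}$. Put $e=\mathrm{sign}(m_i)e_i$ and $\delta'=2M^2\delta$. Both $m^Te$ and $m_N^Te$ are at least $1/M$, and $x+se$, $x'+se$ lie in $\Gamma$ for $|s|\le\delta'$.

For small $s>0$, optimality gives $p_N(x'+se)>b$. Together with $p_N(x')\le b$, this shows that $|p(x')-b|\le\delta$. A move by $\delta'e$ increases either objective by more than $M\delta$. So (a) gives
\[p(x+\delta'e)>b+\delta,\qquad p(x'+\delta'e)\ge p_N(x'+\delta'e)-\delta>b.\]
If $p(x')\ge b$, choose $s\in[0,\delta']$ with $p(x+se)=p(x')$. Otherwise choose $s\in[-\delta',0]$ with $p(x'-se)=b$. Define
\[y=x'-se,\qquad y'=x+se,\qquad D=p(y)+p(y')-p(x)-p(x').\]
In both cases $p(y)\le b+|D|$ and $p(y')\le p(x')+|D|$. Also $y-x=x'-y'$, and the length of this vector lies in $[\ell/2,3\ell]$.

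Put $a_0=\Lambda\delta\sqrt\ell$, and let $a$ be the smallest of the numbers $a_0,2a_0,4a_0,\dots$ with $|D|\le a$. By \eqref{eq:mod}, $p_N(y')\le b+2a$. Thus
\[x,y\in F:=\{\g\in\Gamma:p(\g)\le b+2a\},\qquad x',y'\in F':=\{\g\in\Gamma:p_N(\g)\le b+2a\}.\]
By (a), and since $3\delta\ell\le a$,
\begin{align*}
m^Ty+m_N^Ty'&=v(c,b)+v_N(c,b)+(m-m_N)^T(y-x)\\
&\ge v(c,b+2a)+v_N(c,b+2a)-5Ma.
\end{align*}
Consequently $x,y$ are $5Ma$-optimal in $F$ for $m$, and $x',y'$ are $5Ma$-optimal in $F'$ for $m_N$.

Let $W_{\ell,a}$ be the part of $W_\ell$ with a given value of $a$. For fixed $a$ and $b$, the sets $F,F'$ do not depend on $c$, and $m,m_N$ are translates of $c$. Lemma~\ref{le:tie}, with a cube containing $\Gamma$, gives
\begin{equation}\label{eq:small}
|W_{\ell,a_0}|\le Ca_0/\ell^2=C\Lambda\delta\,\ell^{-3/2}.
\end{equation}

\emph{Step 3: a large $D$ is detected by one cube.} Let $a>a_0$, so that $|D|>a/2$. Write $D=\sum_\tau D_\tau$, where $D_\tau$ is defined as $D$ with $g_\tau$ in place of $p$. We claim that some $Q\in\mathcal Q_\tau$ containing one of $x,y,x',y'$ satisfies
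\[|D_\tau|\le C\,\frac{\delta}{\tau+\delta}\,\frac{\ell}{\tau+\ell}\,A_Q.\]
If $\tau<\delta'$, bound the four terms separately. If $\delta'\le\tau\le3\ell$, bound $g_\tau(y')-g_\tau(x)$ and $g_\tau(y)-g_\tau(x')$ with the gradient. If $\tau>3\ell$, then $D_\tau$ is a mixed second difference on a parallelogram with sides at most $\delta'$ and $3\ell$, contained in $3Q$ for $Q\ni x$, and we use the Hessian. This proves the claim.

By \eqref{eq:energy}, $A_Q\le C\sqrt\tau$. The scales $\tau<\delta^4$ therefore contribute at most $C\delta^2\le a/4$ to $D$. There are at most $C\Lambda$ other scales. Hence one of the four points lies in a cube $Q$, of some side $\tau$, with
\begin{equation}\label{eq:heavy}
A_Q\ge T_\tau:=\frac{a\,(\tau+\delta)(\tau+\ell)}{C\Lambda\,\delta\,\ell}.
\end{equation}

\emph{Step 4: counting.} Fix a cube $Q$ of side $\tau$, and consider the parameters in $W_{\ell,a}$ for which $Q$ contains one of the four points. At each of these points, $|p-b|\le C\delta$. So $b$ lies in an interval of length $C(\tau+\delta)$ determined by $Q$. For each such $b$, Lemma~\ref{le:tie}, applied to $F$ and to $F'$, confines $c$ to a set of measure $Ca(\tau+\ell)/\ell^2$. Summing over the cubes which satisfy \eqref{eq:heavy}, we obtain
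\[|W_{\ell,a}|\le C\sum_{\tau}\sum_{Q\in\mathcal Q_\tau}\frac{A_Q^2}{T_\tau^2}\,\frac{a(\tau+\delta)(\tau+\ell)}{\ell^2}
\le\frac{C\Lambda^2\delta^2}{a}\sum_{\tau}\sum_{Q\in\mathcal Q_\tau}\frac{A_Q^2}{(\tau+\delta)(\tau+\ell)}\le\frac{C\Lambda^2\delta^2}{a\,\ell},\]
by \eqref{eq:energy}. The sum over $a>a_0$ is at most $C\Lambda\delta\ell^{-3/2}$. With \eqref{eq:small}, this proves \eqref{eq:goal}.

Finally, sum \eqref{eq:goal} over $\ell=2^kC_\eta N^{-1/3}\log N$, $k\ge0$. The total is at most $CC_\eta^{-3/2}$, which is less than $\eta|W|/3$ for $C_\eta$ large.
\end{proof}

\begin{remark}
Suppose that gains are bounded, for instance by the premiums, and that all $\g_i^{low}>0$. Outside a large ball, the support of $P$ then lies in $H_\g$ for all $\g$ near $\Gamma$, and only adds a constant to $p$. Lemma~\ref{le:smooth} and the rate in \eqref{eq:up3} then hold for any bounded density satisfying (P1), including independent Pareto or lognormal claims with finite variance.
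\end{remark}

\subsection{Optimality of the rates}

We now take $\g^{low}=0$ and normalize $\Gamma=[0,1]^d$, $K=1$. We assume $\mathcal C\subset(0,\infty)^d$ and $b_+<1/2$. An estimator $\hat\g_N$ is any measurable function of the sample and of $(c,b)$.

\begin{thm}\label{th:lower}
Let $d\ge2$ and let $B$ be large enough, depending on $d$ and $W$. There is $\eta>0$ such that, for all large $N$ and every estimator,
\begin{align}
\sup_{P\in\mathcal P_B}\PP_W\big(|\hat\g_N-\g^*|\ge\eta N^{-1/4}\big)&\ge\eta,\label{eq:low4}\\
\sup_{P\in\mathcal D_B}\PP_W\big(|\hat\g_N-\g^*|\ge\eta(N\log N)^{-1/3}\big)&\ge\eta.\label{eq:low3}
\end{align}
\end{thm}

We do not know the exact power of the logarithm for $\mathcal D_B$. In Theorem~\ref{th:lower} the unfavourable law may depend on $N$. The next result shows that the rate $o_P(N^{-1/4})$ of Theorem~\ref{th:clt} is also the best possible for a fixed law.

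\begin{thm}\label{th:single}
Let $d=2$ and let $\eps_N>0$ tend to $0$. There are a compactly supported law, a non-empty open set $\mathcal C_0\subset\mathcal C$ and a sequence $N_k\to\infty$ such that, for almost every $(c,b)\in\mathcal C_0\times[b_-,b_+]$,
\[\frac{|\g_{N_k}-\g^*|}{\eps_{N_k}N_k^{-1/4}}\longrightarrow\infty\quad\text{in probability}.\]
\end{thm}

\section{Study of two examples}\label{s:examples}

\subsection{Context}\label{ss:context}

It suffices to treat $d=2$. Indeed, for $i\ge3$ we can add independent lines with $-X_i$ uniform on $[R,R+1]$, where $R>\max_{\mathcal C}|c|$. They decrease the objective and increase the loss, so their optimal weights are $0$.

Both lower bounds use Le Cam's two-point method. Given $P$ with $P(\R_+^2)\ge s_0>0$, let
\[P'=(1-\nu)P+\nu P(\,\cdot\mid\R_+^2),\qquad\nu=O(N^{-1/2}).\]
Ruin is impossible on $\R_+^2$, so the ruin probability under $P'$ is $(1-\nu)p$. Passing from $P$ to $P'$ thus replaces $b$ by $b/(1-\nu)$ and changes $m$ by $O(\nu)$. The $\chi^2$ divergence of $P'$ from $P$ is at most $\nu^2/s_0$. By \cite[Lemmas 2.6 and 2.7]{Ts}, the two error probabilities of any test based on $N$ observations add up to at least $\frac12e^{-N\nu^2/s_0}$, which is bounded away from $0$.

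It is therefore enough to show that the solutions under $P$ and $P'$ are separated by a constant times the stated rate, on a subset of $W$ whose measure is bounded away from $0$. We fix $b_1\in(b_-,b_+)$.

\subsection{Exclusive claims}

Fix $\beta\in(b_+,1/2)$ and an interior point $c^0$ of $\mathcal C$. Put $\sigma_0=\min(c_1^0,c_2^0)/4$, $\sigma_i=\sigma_0/c_i^0$ and $q(u)=1+u-u^2$. Let $q_1,q_2$ be functions on $[0,\beta]$ within a small distance $r_0$ of $q$ in the $C^1$ norm, so that $1/2\le q_i\le2$ and $q_i'\ge(1-2\beta)/2$.

The law of $X$ has three components. For $i=1,2$, with probability $\beta$, line $i$ loses $1/(\sigma_iq_i(U))$, where $U$ is uniform on $[0,\beta]$, and the other line has result $0$. With probability $1-2\beta$, $X$ is uniform on a rectangle of $\R_+^2$ with a corner at $0$, chosen so that $\E X=0$. These laws are uniformly bounded, and
\[p(\g)=G_1(\g_1)+G_2(\g_2),\qquad G_i(s)=\big|\{u\in[0,\beta]:\sigma_iq_i(u)<s\}\big|.\]
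The $G_i$ are Lipschitz, and $P(H_\g\triangle H_{\g'})\le C|\g-\g'|$. For $b<\beta$ and $w_i=m_i/c_i^0>0$, put
\[\Phi_b(u)=w_1q_1(u)+w_2q_2(b-u),\qquad0\le u\le b.\]
If $p(\g)\le b$, then $m^T\g\le\sigma_0\Phi_b(G_1(\g_1))$, with equality when $\g=(\sigma_1q_1(u),\sigma_2q_2(b-u))$. Hence the optimal value is $\sigma_0\max\Phi_b$, and a near-optimal $\g$ gives a near-maximizer $u=G_1(\g_1)$.

Note that $q(u)+q(b-u)$ equals a constant minus $2(u-b/2)^2$. We can thus fix $r_0$ and an open ball $\mathcal C_0\subset\mathcal C$ around $c^0$ with the following property. For $m$ in the ball of twice its radius and $b\in[b_-/2,\beta)$, we have $w_i\in[1/2,2]$, and all maximizers of $\Phi_b$ lie in $[b/4,3b/4]$. We work in this range.

We now give the two lines oscillations of slightly different frequencies. As on a vernier scale, a small change of $b$ causes a much larger move of the point where they align.

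\begin{lemma}\label{le:vernier}
Let $q_1=q_1^0+a\cos((\omega+n)u)+q_1^1$ and $q_2=q_2^0+a\cos(\omega u)+q_2^1$, where the $q_i^0$ are also within $r_0$ of $q$. Suppose that, for some $\eps\in(0,1]$,
\[|(q_i^0)''|\le\eps an^2,\qquad|q_i^1|\le\eps a,\qquad16\pi/b_-\le n\le\sqrt\eps\,\omega.\]
If $\Phi_b(u)\ge\max\Phi_b-\eps a$, then $\dist(nu+\omega b,2\pi\Z)\le C\sqrt\eps$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
The two phases in $\Phi_b$ are $(\omega+n)u$ and $\omega(b-u)$, and their sum is $nu+\omega b$. Let $\Phi^0$ be the function built from $q_1^0,q_2^0$, and let $u_0\in[b/4,3b/4]$ maximize it. Choose $u_1$ within $\pi/n$ of $u_0$ with $nu_1+\omega b\in2\pi\Z$. Then choose $u_2$ within $\pi/\omega$ of $u_1$ with $\omega(b-u_2)\in2\pi\Z$. At $u_2\in[0,b]$, the first phase is within $\pi n/\omega$ of $2\pi\Z$. As $(\Phi^0)'(u_0)=0$, we get
\[\Phi_b(u_2)\ge\max\Phi^0+a(w_1+w_2)-C\eps a.\]
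So both cosines are at least $1-C\eps$ at $u$. Both phases, and hence their sum, are within $C\sqrt\eps$ of $2\pi\Z$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:low4}]
Fix $\eps$ so that $C\sqrt\eps\le1/2$ in Lemma~\ref{le:vernier}. Take $q_i^0=q$, $q_i^1=0$, $\omega=\sqrt N$, $a=r_0/(4\omega)$ and $n=\sqrt{2/(\eps a)}$, which is of order $N^{1/4}$. The lemma applies for large $N$. Let $\nu=\pi/(\omega b_1)$. For $b$ in a fixed small neighbourhood of $b_1$, the number $\omega b/(1-\nu)-\omega b$ is within $1/2$ of $\pi$. For such $b$ and all $c\in\mathcal C_0$, the maximizers $u,u'$ under $P,P'$ therefore satisfy $n|u-u'|\ge\pi-3/2$. Since $G_1$ is Lipschitz, the solutions are at distance at least $N^{-1/4}/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
Take
\[q_1=q+\sum_{k\ge1}a_k\cos((\omega_k+n_k)u),\qquad q_2=q+\sum_{k\ge1}a_k\cos(\omega_ku),\]
with $a_k=r_02^{-k}/(4\omega_k)$, $n_k=L_k\sqrt{\omega_k}$ and $N_k=\omega_k^2$, chosen inductively as follows. The product $a_kn_k^2$ does not depend on $\omega_k$. Choose $L_k$ so that $a_kn_k^2/k$ bounds the second derivatives of $q_1,q_2$ truncated after the term $k-1$. Then choose the integer $\omega_k$ so large that
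\[16\pi/b_-\le n_k\le\omega_k/\sqrt k,\qquad N_k^{-3/5}\le a_k/k^2,\qquad\eps_{N_k}\le1/(kL_k),\]
and $a_k\le a_{k-1}/(2k)$ if $k\ge2$. Lemma~\ref{le:vernier} applies to the $k$-th term with $\eps=1/k$.

Let $(c,b)$ satisfy Proposition~\ref{pr:exp}. The function $v(c,\cdot)$ is Lipschitz near $b$ and its slope is bounded below, so $\lambda>0$. Put $b'=p(\g_N)$. By Theorem~\ref{th:clt}, $\sqrt N(b'-b)$ has a non-degenerate normal limit.

Let $z$ solve \eqref{eq:Peq} at level $b'-N^{-3/5}$. By \eqref{eq:cons}, Proposition~\ref{pr:exp} and Theorem~\ref{th:clt}, $|z-\g_N|=O_P(N^{-1/4})$. Theorem~\ref{th:VC}(iii) gives
\[p_N(z)\le p_N(\g_N)-N^{-3/5}+O_P\big(N^{-5/8}\sqrt{\log N}\big).\]
So $z$ is feasible for the sample with probability tending to $1$, and
\[m^T\g_N\ge m^Tz-O_P(N^{-3/4})\ge v(c,b')-O_P(N^{-3/5}).\]
For $N=N_k$, apply Lemma~\ref{le:vernier} to $u_N=G_1(\g_{N,1})$ at level $b'$, and to $u^*=G_1(\g_1^*)$ at level $b$. This gives
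\[n_k|u_N-u^*|\ge\dist\big(\sqrt N(b'-b),2\pi\Z\big)-o_P(1).\]
The right-hand side converges in law to an a.s.\ positive variable. Since $G_1$ is Lipschitz and $\eps_{N_k}N_k^{-1/4}\le1/(kn_k)$, the theorem follows.
\end{proof}

\subsection{Perturbed Gaussian case}

The previous law is singular. With a bounded density, we use instead many plane waves. Each is visible only to portfolios pointing in its own direction, and random signs keep their sum small.

\begin{proof}[Proof of \eqref{eq:low3}]
Let $L$ be a large constant. Let $n$ be the multiple of $4$ nearest to $L(N\log N)^{1/3}$, and put $\ell=\pi/(2n)$, $\omega=\sqrt N$. For $0\le j<n$, let $\theta_j$ be the unit vector of angle $j\ell$. Consider
\[S(z)=\sum_{j=0}^{n-1}s_j\cos(\omega\theta_j^Tz+j\pi/2),\]
where the signs $s_j=\pm1$ are constant on each block $\{4k,\dots,4k+3\}$. The function $S$ is $n\omega$-Lipschitz. Draw the signs of the blocks independently, and apply Hoeffding's inequality on a grid of mesh $1/(n\omega)$. For large $N$, some choice of signs gives $|S|\le C_0\sqrt{n\log N}$ on $\{|z|\le n\}$, with $C_0\ge1$ absolute. Outside this disc, $e^{-|z|^2/2}|S(z)|\le1$.

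Let $\varphi$ be the standard Gaussian density on $\R^2$, and define
\[f(z)=\varphi(z)+\frac r\pi e^{-|z|^2}S(z),\qquad r=\frac1{4C_0\sqrt{n\log N}},\qquad a=\frac r\omega.\]
Then $\varphi/2\le f\le3\varphi/2$. The integrals of the four waves in a block cancel, so $f$ is a density, and its mean tends to $0$. The ratio $a/\ell^2$ is of order $L^{3/2}$. Take $X=-\sigma Z$, where $Z$ has density $f$ and $\sigma$ is a large constant. We have $P(\R_+^2)\ge1/8$, and $P,P'\in\mathcal D_B$ for $B$ large.

Let $\theta\in\R_+^2$ be a unit vector, and $\Delta_j$ its angle with $\theta_j$. Let $\Psi$ be the standard normal tail function. Integrating first in the direction orthogonal to $\theta$, we find
\[\PP(\theta^TZ>t)=\Psi(t)+\frac r{\sqrt\pi}\sum_js_je^{-\omega^2\sin^2\Delta_j/4}\int_t^\infty e^{-u^2}\cos(\omega u\cos\Delta_j+j\pi/2)\,du.\]
Let $j=j(\theta)$ be a nearest index and $\rho(\theta)=e^{-\omega^2\sin^2\Delta_j/4}$. Since $\omega\ell\ge N^{1/7}$, the other indices contribute less than any power of $N$. Integrate by parts twice and use $\rho(\theta)\,\omega\,(1-\cos\Delta_j)=O(1/\omega)$. Uniformly in $\theta$ and in bounded $t$, this gives
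\[\PP(\theta^TZ>t)=\Psi(t)-\frac a{\sqrt\pi}e^{-t^2}\rho(\theta)s_j\sin(\omega t+j\pi/2)+o(a).\]
Put $t_b=\Psi^{-1}(b)>0$. The left-hand side is strictly decreasing in $t$, and it equals $b$ at a point $t(\theta)=t_b+O(a)$. Because $\omega a\to0$,
\[\log t(\theta)=\log t_b-ak_b\,h(\theta)+o(a),\qquad h(\theta):=\rho(\theta)s_j\sin(\omega t_b+j\pi/2).\]
Here $k_b=e^{-t_b^2}/(\sqrt\pi\,t_b|\Psi'(t_b)|)$, and the estimate is uniform for $b$ in compact subsets of $(0,1/2)$.

The largest feasible portfolio in direction $\theta$ is $\theta/(\sigma t(\theta))$, which lies in $\Gamma$ for $\sigma$ large. The optimal direction therefore maximizes
\begin{equation}\label{eq:dir}
\log\cos\angle(\theta,m)+ak_b\,h(\theta)+o(a).
\end{equation}
Suppose that $\dist(\omega t_b,\pi\Z)\le\pi/8$. Each block contains an odd $j$ with $h(\theta_j)\ge\cos(\pi/8)>0.9$. One of these $\theta_j$ makes an angle at most $4\ell$ with $m$, so the first term of \eqref{eq:dir} is at least $-C\ell^2$ there. On the other hand, $h(\theta)<0.4$ unless $\theta$ is within angle $\ell/4$ of some $\theta_j$ with $j$ odd. For $L$ large, every optimal direction is thus within $\ell/4$ of such a $\theta_j$. If instead $\dist(\omega t_b,\pi/2+\pi\Z)\le\pi/8$, the same holds with $j$ even.

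Take $\nu=\pi|\Psi'(t_{b_1})|/(2\omega b_1)$. For $b$ in a fixed small interval around $b_1$ and $N$ large, $\omega(t_b-t_{b/(1-\nu)})$ is within $\pi/16$ of $\pi/2$. The levels with $\dist(\omega t_b,\pi\Z)\le\pi/16$ form a fraction of this interval tending to $1/8$. For these levels and every $c\in\mathcal C$, the index is odd under $P$ and even under $P'$. The two solutions make an angle at least $\ell/2$, and their norms are bounded below. Section~\ref{ss:context} concludes the proof.
\end{proof}

\section{Appendix}

\subsection{Proof of Proposition~\ref{pr:exp}}

Monotone functions are differentiable almost everywhere, so $\partial_bv$ exists almost everywhere by Fubini's theorem. By the theorems of Egorov and Lusin, countably many compact sets $E$ cover almost all parameters and have the following property: on $E$, the difference quotients in $b$ converge uniformly and $\partial_bv$ is continuous. For almost every $(c,b)\in E$, the point $c$ is a density point of the slice $E_b=\{c':(c',b)\in E\}$. By Alexandrov's theorem, we may also assume that the convex function $v(\cdot,b)$ has a second order expansion at $c$, with Hessian $A$. Its gradient is then the unique solution $\g^*$.

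Let $t_n\to0^+$ and $|s_n|\le t_n$. Consider the convex functions
\[h_n(u)=t_n^{-1}\big(v(c+\sqrt{t_n}\,u,b+s_n)-v(c,b)-\sqrt{t_n}\,u^T\g^*-\lambda s_n\big).\]
For bounded $u$ such that $c+\sqrt{t_n}\,u\in E_b$, we have $h_n(u)=\frac12u^TAu+o(1)$ uniformly. By the density property, $h_n$ converges to $\frac12u^TAu$ in measure on every ball. Every subsequence thus has a further subsequence converging on a dense set, and hence locally uniformly by convexity \cite[Theorem 10.8]{Ro}. So $h_n$ converges locally uniformly. Taking $t=|w|^2+|s|$ proves \eqref{eq:exp}.

If $\g\in\Gamma$ and $p(\g)\le b+s$, then $(m+w)^T\g\le v(c+w,b+s)$ for every $w$. Choose $\kappa>0$ with $4\kappa\|A\|\le1$ and take $w=2\kappa(\g-\g^*)$. Then \eqref{eq:exp} gives \eqref{eq:growth}. \qed

\subsection{Proof of Lemma~\ref{le:smooth}}

The map $z\mapsto(z,1)/\sqrt{1+|z|^2}$ into the sphere $S^d$ has Jacobian $(1+|z|^2)^{-(d+1)/2}$. By (P2), the image of $P$ has a density $\tilde f\le B$ on $S^d$. The set $H_\g$ is the preimage of the open hemisphere with pole $\xi(\g)=-(\g,K)/|(\g,K)|$, and $\xi$ is a smooth diffeomorphism from $\R^d$ onto an open hemisphere. The symmetric difference of two hemispheres has area proportional to the angle between their poles. This proves the first claim.

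We also have $p=(\mathcal H\tilde f)\circ\xi$, where $\mathcal H$ integrates over hemispheres. The operator $\mathcal H$ multiplies spherical harmonics of degree $k\ge1$ by a number which is $O(k^{-(d+1)/2})$. So it is bounded from $L^2(S^d)$ to the Sobolev space $H^{(d+1)/2}(S^d)$, see \cite{Rub}. Smoothing of this kind for plane integrals was exploited in \cite{Fa}. If $\chi$ is a smooth compactly supported function equal to $1$ on $\Gamma$, it follows that $\|\chi p\|_{H^{(d+1)/2}(\R^d)}\le C$.

Let $\chi p=\sum_\tau g_\tau$ be a Littlewood--Paley decomposition. The Fourier transform of $g_\tau$ is supported in the ball of radius $2/\tau$, and
\[\sum_\tau\tau^{-d-1}\|g_\tau\|_2^2\le C.\]
The series converges uniformly because $(d+1)/2>d/2$. Let $\psi$ be a Schwartz function whose Fourier transform equals $1$ on the ball of radius $2$. Then $g_\tau=g_\tau*\tau^{-d}\psi(\cdot/\tau)$. Differentiate this identity and apply the Cauchy--Schwarz inequality. For $Q\in\mathcal Q_\tau$ with centre $z_Q$, we obtain
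\[A_Q^2\le C\tau^{-d}\int g_\tau(z)^2\,\big(1+|z-z_Q|/\tau\big)^{-d-1}\,dz.\]
Thus $\sum_{Q\in\mathcal Q_\tau}A_Q^2\le C\tau^{-d}\|g_\tau\|_2^2$, and \eqref{eq:energy} follows. \qed

\end{document}
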